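# Kernel Fluctuations in Pretraining Decide Whether Fine-Tuning Is Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning is often analyzed by replacing the model with its linearization at the pretrained weights. The usual justifications add a regularizer, bound the curvature on a whole ball of parameters, or compute an infinite-width limit for a class of architectures. We give a necessary and sufficient condition that does not refer to the architecture. We model pretraining as a stationary Langevin diffusion with a smooth, possibly non-convex potential. This includes any fixed checkpoint perturbed by Gaussian noise. For models whose first four derivatives have bounded moments, we prove that fine-tuning is asymptotically linear *if and only if* the neural tangent kernel (NTK) asymptotically agrees at two pretraining checkpoints. This one condition linearizes unregularized gradient flow, SGD, momentum, Adam with a proportional stabilizer, LoRA, and every selection of layers. In particular, concentration of the NTK at initialization already forces it to stay constant during training. For gradient flow we also give a non-asymptotic bound, valid for every smooth pretraining density, that contains no Lipschitz constant of the model.

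## 1 Introduction

A pretrained model is a nonlinear function of its weights, yet its fine-tuning is often well described by kernel regression. This is observed on many language tasks, though not on all of them [2], and analyses of LoRA take it as a hypothesis [3]. One would like to know, before training, when it holds.

Rahimi Afzal, Esmaeilbeig, Soltanalian and Ohannessian [1] approach the question by penalizing the distance to the pretrained weights. For gradient flow on the squared loss, they bound the linearization error by Lipschitz constants of the model and its Jacobian on a ball. They leave unregularized fine-tuning open. Cross-entropy and adaptive optimizers appear only in their experiments.

Much of the earlier theory follows one of two routes. The first controls the worst curvature in a region containing the trajectory. This is the method of Chizat, Oyallon and Bach [4], Lee et al. [5], Liu, Zhu and Belkin [6], and Boix-Adserà and Littwin [7]. The second computes a wide limit. Jacot, Gabriel and Hongler [8] proved two theorems of this kind: the NTK concentrates at initialization, and it stays constant in training. Yang [9] and Yang and Littwin [10] extended them, one at a time, to architectures expressible as tensor programs, and later treated adaptive optimizers [11].

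Two works come closest to a characterization. Liu, Zhu and Belkin [6] show that a model whose kernel is exactly constant in the parameters is linear. Shem-Ur et al. [12] relate linearization of analytic models, at small learning rates, to the decay of infinitely many correlations between derivatives of all orders. Our criterion involves only the kernel, and only at typical pretrained weights. Our contributions are these:

- We prove that, along gradient flow, any statistic of the weights is controlled by one of its moments under pretraining. This bounds the linearization error by the fluctuation of the NTK, with no regularizer.
- We prove that every optimizer that is a Lipschitz function of past outputs and gradients encounters only typical curvature. It need not inject noise, take small steps, or be invertible.
- We characterize linearized fine-tuning by the fluctuation of the kernel between two checkpoints. Thus the first theorem of [8] implies the second for a general class of smooth models.
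- We verify the smoothness hypothesis for transformers with arbitrary weights of bounded normalized spectral norm. We also show that the characterization covers models whose curvature is large on every ball of radius two.

Several tools have a history. Density estimates for flows in high dimension go back to Cruzeiro [13] and Ambrosio and Figalli [14], and Clerico et al. [15] used Liouville's formula to obtain PAC-Bayes bounds for gradient descent. Our treatment of general optimizers uses coupling by change of measure [16], in the spirit of Malliavin's quasi-sure analysis. One step adapts the classical focusing argument by which entire smooth solutions of the eikonal equation are affine; see [17] for that theorem.

We set up the problem in §2. Gradient flow is treated in §3 and general optimizers in §4. The characterization is in §5, examples are in §6, and limitations are in §7. Proofs are in the appendices.

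## 2 Problem Formulation

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a tensor and $\|\cdot\|$ for the spectral norm of a matrix.

**Pretraining.** The pretrained weights $\theta_0\in\mathbb R^p$ have law $\mu=e^{-V}d\theta$, with $V$ smooth. We regard them as the checkpoint $\theta_0=X_1$ of the stationary diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\mu. \tag{1}$$
For example, $V$ may be a pretraining objective divided by a temperature. Another example is $\mu=\mathcal N(\theta^*,\tau^2I)$ for a fixed checkpoint $\theta^*$; taking $\theta^*=0$ gives training from scratch. We put
$$\|\varphi\|_q=\Big(\int|\varphi|^qd\mu\Big)^{1/q},\qquad \operatorname{div}_\mu v=\operatorname{div}v-\langle\nabla V,v\rangle,\qquad \mathcal L\varphi=\operatorname{div}_\mu\nabla\varphi .$$
The operator $\mathcal L$ is the generator of (1). It acts on tensors entrywise.

**Model.** A smooth map $f:\mathbb R^p\to\mathbb R^n$ collects the outputs on finitely many inputs, which may include test inputs. Its Jacobian is $J$, its NTK is $K=JJ^\top$, and its curvature is $\Gamma=\sum_i\|\nabla^2f_i\|$. The linearized model is
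$$\bar f(\theta)=f(\theta_0)+J(\theta_0)(\theta-\theta_0).$$

**Fine-tuning.** A *loss* is a smooth function $\ell:\mathbb R^n\to[0,\infty)$ with $0\preceq\nabla^2\ell\preceq I$. Half the squared error and the cross-entropy are losses. Every loss satisfies $|\nabla\ell|^2\le2\ell$. Gradient flow is
$$\dot\theta_t=-J(\theta_t)^\top\nabla\ell(f(\theta_t)). \tag{2}$$
It exists for all time because $\int|\dot\theta_t|^2dt\le\ell(f(\theta_0))$. For any training method, $\bar\theta$ denotes the result of applying the same method to $\bar f$, starting from $\theta_0$.

## 3 Small Kernel Fluctuations Keep Gradient Flow Linear

We first show that gradient flow is unlikely to spend time in a region that is very rare under pretraining. Fix $\rho,T>0$ and let $E=\{\theta:\ell(f(\theta))\le\rho^2/2\}$.

**Theorem 1.** *Suppose that $q\ge1$ satisfies*
$$e^2\,T\,\big\|\rho|\mathcal Lf|+\operatorname{tr}K\big\|_q\le q. \tag{3}$$
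*For every Borel $\varphi\ge0$, with probability at least $\mu(E)-2e^{-q}$,*
$$\frac1T\int_0^T\varphi(\theta_t)\,dt\le e^2\|\varphi\|_q .$$

The proof is in Appendix B.

Here $\mathcal Lf$ is the drift of the outputs under continued pretraining, and it need not be small. If $\|\mathcal Lf\|_q\le M\sqrt q$ and $\|\operatorname{tr}K\|_q\le M'$, then (3) holds with $q$ of order $1+TM'+(T\rho M)^2$. Longer fine-tuning requires a higher moment. Taking $\varphi$ to be the fluctuation of the kernel gives the following bound.

**Theorem 2.** *Assume (3). Let $\bar K$ be any deterministic matrix and put $\varepsilon=\big\|\,\|K-\bar K\|\,\big\|_q$. With probability at least $\mu(E)-3e^{-q}$,*
$$\sup_{t\le T}|f(\theta_t)-\bar f(\bar\theta_t)|\le11\,\rho\,T\varepsilon\Big(1+\sqrt{T\|K(\theta_0)\|}\Big).$$

The proof is in Appendix B.

This compares unregularized and linearized fine-tuning, as asked in [1]. It covers test outputs and cross-entropy, and requires no lower bound on the spectrum of $K$.

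## 4 Lipschitz Optimizers See Only Typical Curvature

From now on, $p$, $V$ and $f$ depend on an index $m\to\infty$, such as the width, while $n$ is fixed. We write $O_P$ and $o_P$ for bounds in probability.

**Assumption 1.** There is $\beta$, independent of $m$, with $\|\nabla^2V\|\le\beta$ everywhere. For every $q<\infty$,
$$\sup_m\ \sum_{k=0}^4\|\nabla^kf\|_q<\infty .$$

The assumption asks for quantities of order one and makes nothing small. In §6 we give both linearizing and non-linearizing networks that satisfy it.

Let $F=(f,J)$. A *Lipschitz optimizer* is a rule
$$\theta_k=\theta_0+U_k\big(F(\theta_0),\dots,F(\theta_{k-1})\big),\qquad k\ge1. \tag{4}$$
The maps $U_k$ may depend on $m$. We require that, for each $k$ and $R$, the map $U_k$ is bounded and Lipschitz on the ball of radius $R$ about the origin, with constants independent of $m$. Independent randomness, such as the choice of mini-batches, is handled by conditioning. The class contains the following methods and their combinations.

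- **SGD**, with any fixed step sizes, momentum, clipping, or decay toward $\theta_0$.
- **Layer selection**, in which each gradient is multiplied by an orthogonal projection.
- **Adam**, with step size $\eta$ and stabilizer $\epsilon$ such that $\eta/\epsilon$ is bounded. Each coordinate of its update has the form $\eta\sum_ja_jx_j/((\sum_jb_jx_j^2)^{1/2}+\epsilon)$, where $b_j>0$ and the $x_j$ are past gradient entries. This function vanishes at zero and is $O(\eta/\epsilon)$-Lipschitz. Both $\eta$ and $\epsilon$ may shrink with the gradient entries, so the update can remain nonlinear in the limit, as in [11].
- **LoRA**, in which a weight increment $BA$ is trained from $B_0=0$ with $\|A_0\|$ bounded. Here $\bar f$ is linear in $BA$, as assumed in [3].

**Theorem 3.** *Let Assumption 1 hold. Suppose that $0<\varepsilon_m\le1$ and $\|\Gamma\|_q=O(\varepsilon_m)$ for every $q$. For every Lipschitz optimizer, every $k$ and every $\gamma\in(0,1)$,*
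$$|f(\theta_k)-\bar f(\theta_k)|+|J(\theta_k)-J(\theta_0)|=O_P(\varepsilon_m^{1-\gamma}), \tag{5}$$
$$|\theta_k-\bar\theta_k|+|f(\theta_k)-\bar f(\bar\theta_k)|=O_P(\varepsilon_m^{1-\gamma}). \tag{6}$$

The proof is in Appendix C.

The model $f(\theta)=\theta+\varepsilon_m\theta^2$ shows that the exponent cannot exceed one. The selective regularization rule of [1] is discontinuous, but its first $k$ steps always coincide with those of one of $2^k$ Lipschitz optimizers. A union bound therefore gives (5) for it too.

The difficulty in Theorem 3 is that the law of $\theta_k$ can be singular with respect to $\mu$. A single gradient step can map the whole space onto a hyperplane. We overcome this by building the fine-tuning displacement into the last unit of *pretraining*, as a drift that does not look into the future. The cost of this drift up to time $1-s$ grows only like $\log(1/s)$, which a sufficiently high moment absorbs.

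## 5 A Characterization of Linearized Fine-Tuning

We now state the main result.

**Theorem 4.** *Under Assumption 1, the following are equivalent. All limits are in probability.*

**(a)** *The kernel agrees at two checkpoints: $K(X_1)-K(X_0)\to0$.*

**(b)** *The curvature at the pretrained weights vanishes: $\Gamma(\theta_0)\to0$.*

**(c)** *For every loss and every $T$, gradient flow satisfies*
$$\sup_{t\le T}\big(|\theta_t-\bar\theta_t|+|f(\theta_t)-\bar f(\bar\theta_t)|\big)\to0.$$

**(d)** *For every Lipschitz optimizer and every $k$,*
$$|\theta_k-\bar\theta_k|+|f(\theta_k)-\bar f(\bar\theta_k)|\to0.$$

*When these conditions hold, $J$ and $K$ change by $o_P(1)$ along the trajectories in (c) and (d). They hold in particular whenever $K(\theta_0)-\mathbb EK(\theta_0)\to0$.*

The proof is in Appendix D.

Condition (a) compares two $n\times n$ matrices, and uses neither labels nor an optimizer. For Gaussian weights there is an equivalent condition that uses only forward passes.

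**Corollary 1.** *Let Assumption 1 hold with $\mu=\mathcal N(\theta^*_m,\tau^2I)$ and $\tau$ fixed. Then (a)–(d) are also equivalent to each of the following.*

**(e)** *$K(\theta_0)-\mathbb EK(\theta_0)\to0$ in probability.*

**(f)** *For each $s>0$, every subsequential limit in law of $(f(X_0),f(X_s))$ is Gaussian.*

The proof is in Appendix E.

Within one Wiener chaos, the relation between normality and concentration of the gradient norm is due to Nualart and Ortiz-Latorre [18]. The point of Corollary 1 is its connection with training: Gaussian process behavior under correlated weights is equivalent to linearized dynamics.

Theorem 4 also justifies the kernel formulas used for layer selection in [1]. Let $\Pi$ project onto the selected layers, and let $\lambda>0$. Consider
$$\theta_{k+1}=\theta_k-\eta\,\Pi J(\theta_k)^\top(f(\theta_k)-y)-\eta\lambda(\theta_k-\theta_0).$$

**Corollary 2.** *Let Assumption 1 and (a) hold. Put $S=J(\theta_0)\Pi J(\theta_0)^\top$. For every deterministic choice of $\Pi$ and every $k$,*
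$$f(\theta_k)-y=\Big[\lambda I+\big(I-\eta(S+\lambda I)\big)^kS\Big](S+\lambda I)^{-1}\big(f(\theta_0)-y\big)+o_P(1).$$

*Proof.* For $\bar f$, the change $d_k$ in the outputs satisfies $d_0=0$ and $d_{k+1}=d_k-\eta(S+\lambda I)d_k-\eta S(f(\theta_0)-y)$. Solve this recursion and apply (d). ∎

Thus one condition on the sum of the layerwise kernels validates the kernel description of every subset of layers.

## 6 Examples

### 6.1 Networks with arbitrary weights

Consider parameters consisting of matrices $\Theta\in\mathbb R^{m\times m}$ and vectors in $\mathbb R^m$, such as embeddings, biases and a readout $a$. Starting from the parameter vectors, apply a fixed number of the following operations:

1. a sum $h+h'$, or multiplication by a fixed matrix of bounded spectral norm;
2. a linear layer $\Theta h/\sqrt m$;
3. a smooth coordinatewise activation whose derivatives of orders one to four are bounded;
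4. multiplication by a scalar $\omega(s_1,\dots,s_r)$, where $s_j=\langle h_j,h_j'\rangle/m$, and $\omega$ is smooth and bounded together with its first four derivatives on the range of its arguments.

Each output has the form $\langle a,h\rangle/\sqrt m$, and weights may be shared. These operations include GELU, residual connections, stabilized layer normalization without learned gains, and softmax attention with scores scaled by $1/m$. Let $N(\theta)$ be one plus the largest spectral norm of a parameter matrix or vector divided by $\sqrt m$.

**Proposition 1.** *For such a network, $|\nabla^kf(\theta)|\le CN(\theta)^C$ for $1\le k\le4$, with $C$ independent of $m$. Hence $f-\mathbb Ef$ satisfies Assumption 1 for $\mu=\mathcal N(\theta_m^*,\tau^2I)$ whenever $N(\theta_m^*)$ is bounded.*

The proof is in Appendix F.

The checkpoint $\theta_m^*$ may result from any amount of feature learning. Both alternatives of Theorem 4 occur in this class. For $f=\langle a,\tanh b\rangle/\sqrt m$ and $b^*=0$, the Hessian has $2\times2$ blocks. Condition (b) holds if $a^*=0$ and fails if $a^*=\sqrt m\,e_1$.

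### 6.2 The role of the hypotheses

**Proposition 2.** *Let $\mu$ be standard Gaussian.*

1. *There are models satisfying Assumption 1 and (a) for which, on every ball of radius $2$, the Lipschitz constant of $J$ is bounded below by a positive absolute constant.*
2. *For each finite $q_0$, the implications from (a) to (b) and (c) fail if Assumption 1 is imposed only for $q\le q_0$.*

The proof is in Appendix F.

By the first part, Theorem 4 cannot be obtained by showing that the curvature is small on a ball containing the trajectory.

## 7 Conclusion and Limitations

For smooth models, the response of the kernel to fine-tuning vanishes exactly when its fluctuation in pretraining vanishes. When it does, the linear description holds for a broad class of optimizers without regularization.

Theorems 3 and 4 keep the number of outputs and the training horizon fixed. They concern displacements whose total Euclidean norm is a bounded multiple of the noise in a single weight. Theorem 2 has no such restrictions, but requires higher moments as the task grows. Stationary Langevin dynamics is an idealization of pretraining. The results exclude ReLU kinks and Adam with unbounded $\eta/\epsilon$. We do not determine whether any particular language model satisfies (a).

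## A Definitions and Lemmas

Constants in the lemmas do not depend on $p$. We use Itô's formula, Girsanov's theorem, and the Doob and Burkholder–Davis–Gundy (BDG) inequalities. The last two have dimension-free constants for martingales in Euclidean spaces.

**Lemma 1.** *Let $\theta_t$ be the flow of a smooth vector field $v$ from $\theta_0\sim\mu$, with lifetime $\zeta$. Let $Z\ge|\operatorname{div}_\mu v|$ be continuous. For $Q,T>0$, put*
$$I_t=\int_0^tZ(\theta_s)\,ds,\qquad \sigma=T\wedge\zeta\wedge\inf\{t:I_t\ge Q\}.$$
*For every Borel $\varphi\ge0$,*
$$\mathbb E\int_0^\sigma\varphi(\theta_t)\,dt\le Te^Q\|\varphi\|_1.$$

*Proof.* For fixed $t$, the map $\theta_0\mapsto\theta_t$ is a diffeomorphism from $\{\zeta>t\}$ onto its image. Liouville's formula gives
$$e^{-V(\theta_t)}\det\frac{\partial\theta_t}{\partial\theta_0}=e^{-V(\theta_0)}\exp\int_0^t\operatorname{div}_\mu v(\theta_s)\,ds .$$
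On $\{t<\sigma\}$ the right side is at least $e^{-V(\theta_0)-Q}$. Changing variables gives $\mathbb E[\varphi(\theta_t);t<\sigma]\le e^Q\|\varphi\|_1$. Integrate over $t$. ∎

In the rest of this appendix, $\|\nabla^2V\|\le\beta$.

**Lemma 2.** *For a smooth vector field $v$ and a smooth tensor field $\varphi$, with $v,\nabla v,\varphi,\nabla\varphi,\nabla^2\varphi\in L^2(\mu)$,*
$$\|\operatorname{div}_\mu v\|_2^2\le\|\nabla v\|_2^2+\beta\|v\|_2^2,\qquad \|\nabla\varphi\|_2^2\le\|\varphi\|_2\big(\|\nabla^2\varphi\|_2^2+\beta\|\nabla\varphi\|_2^2\big)^{1/2}.$$

*Proof.* For compactly supported $v$, two integrations by parts give
$$\int(\operatorname{div}_\mu v)^2d\mu=\int\big(\operatorname{tr}[(\nabla v)^2]+\nabla^2V(v,v)\big)d\mu .$$
This proves the first inequality for such $v$, and smooth cutoffs extend it. The same approximation shows that the entries of $\varphi$ lie in the domain of the self-adjoint operator $\mathcal L$. Now use $\|\nabla\varphi\|_2^2=-\int\langle\varphi,\mathcal L\varphi\rangle d\mu$, and apply the first inequality to the gradient of each entry. ∎

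For functions $h$ on $[0,1)$ and $a$ on $[0,1]$ with values in a Euclidean space, define
$$\Lambda(t)=\log\frac e{1-t},\qquad \|h\|_*^2=\sup_{t<1}\frac1{\Lambda(t)}\int_0^t|h_s|^2ds,\qquad (Da)_t=\frac{a_1-a_t}{1-t}.$$

**Lemma 3.**

1. *We have $\int_0^1|h|\le3\|h\|_*$. Each of the functions $(1-t)^{-1}\int_t^1h_s\,ds$ and $\int_0^t(1-s)^{-1}h_s\,ds$ has $*$-norm at most $7\|h\|_*$.*
2. *Let $a$ be continuous with $\|Da\|_*<\infty$. The solution of*
$$\dot w_t=\frac{a_t-w_t}{1-t},\qquad w_0=0, \tag{7}$$
*satisfies $\|\dot w\|_*\le|a_1|+8\|Da\|_*$ and $\lim_{t\to1}w_t=a_1$.*
3. *If $N_t=\int_0^tG_s\,dW_s$ and $|G_s|\le B$, then $\mathbb E\|DN\|_*^2\le CB^2$ for an absolute constant $C$.*

*Proof.* (1) Put $t(r)=1-e^{-r}$ and $\hat h(r)=e^{-r/2}|h_{t(r)}|$, with $\hat h=0$ for $r<0$. Then
$$\|h\|_*^2=\sup_{R\ge0}\frac1{1+R}\int_0^R\hat h^2 .$$
Cauchy–Schwarz and Fubini give
$$\Big(\int_0^1|h|\Big)^2=\Big(\int e^{-r/2}\hat h\Big)^2\le2\int e^{-r/2}\hat h^2\le6\|h\|_*^2 .$$
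After this substitution, both functions in the statement are bounded by $k*\hat h$, where $k(r)=e^{-|r|/2}$. Since $(k*\hat h)^2\le4\,k*\hat h^2$,
$$\int_0^R(k*\hat h)^2\le4\|h\|_*^2\int k(x)(1+R+|x|)\,dx\le48(1+R)\|h\|_*^2. \tag{8}$$

(2) Put $h=Da$ and $y_t=(a_1-w_t)/(1-t)$. Then $\dot w=y-h$, $\dot y=h/(1-t)$ and $y_0=a_1$. Part 1 gives $\|y\|_*\le|a_1|+7\|h\|_*$, and hence the bound on $\dot w$. Both $\dot w$ and $y$ are integrable. The first fact shows that $w$ has a limit at $1$, and the second forces it to be $a_1$.

(3) For integers $j\ge0$, put
$$\xi_j=e^j\sup_{j\le r\le j+1}|N_{t(r)}-N_{t(j)}|^2.$$
By BDG, $\mathbb E[\xi_j^2\mid\mathcal F_{t(j)}]\le CB^4$. Let $\xi_j'=\xi_j-\mathbb E[\xi_j\mid\mathcal F_{t(j)}]$. The martingale $M_l=\sum_{j\le l}\xi_j'/(j+1)$ has $L^2$ norm at most $CB^2$. Summation by parts gives $|\sum_{j\le l}\xi'_j|\le2(l+1)\sup_j|M_j|$. By Doob's inequality,
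$$\mathbb E\sup_l\frac1{l+1}\sum_{j\le l}\xi_j\le CB^2 .$$
Finally,
$$\widehat{DN}(r)=e^{r/2}|N_1-N_{t(r)}|\le2\sum_{j\ge\lfloor r\rfloor}e^{(r-j)/2}\xi_j^{1/2}\le C\big(k*\xi_{\lfloor\cdot\rfloor}^{1/2}\big)(r).$$
Apply (8). ∎

Let $P_t$ be the semigroup of (1). Two solutions driven by the same noise separate by a factor of at most $e^{\beta t}$. Thus, for bounded Lipschitz $\varphi$, scalar or tensor valued,
$$|\nabla P_t\varphi|\le e^{\beta t}P_t|\nabla\varphi| . \tag{9}$$
The function $P_t\varphi(x)$ is smooth for $t>0$ and jointly continuous for $t\ge0$.

A *shift* is an adapted, continuously differentiable process $(w_t)_{t<1}$ with $w_0=0$. When $\|\dot w\|_*<\infty$, it extends continuously to $t=1$.

**Lemma 4.** *Given $M\ge1$ and $\gamma\in(0,1)$, there are $q$ and $C$, depending only on $M,\gamma,\beta$, with the following property. For every shift $w$, every bounded Lipschitz $\varphi$ and every $\varepsilon\in(0,1]$,*
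$$\mathbb E\Big[\sup_{t\le1}|P_{1-t}\varphi(X_t+w_t)|\ ;\ \|\dot w\|_*\le M\Big]\le C\varepsilon^{-\gamma}\big(\|\varphi\|_q+\varepsilon\|\nabla\varphi\|_q\big).$$

*Proof.* Freeze $w$ at the first time that $\int_0^t|\dot w|^2=4M^2\Lambda(t)$. This changes nothing on the stated event, so we may assume that $\|\dot w\|_*\le2M$ always. The process $Y=X+w$ satisfies
$$dY_t=-\nabla V(Y_t)\,dt+b_t\,dt+\sqrt2\,dW_t,\qquad b=\dot w+\nabla V(Y)-\nabla V(X). \tag{10}$$
By Lemma 3, $\|b\|_*\le(1+3\beta)\|\dot w\|_*$. Hence $\int_0^t|b|^2\le M'\Lambda(t)$, where $M'=4M^2(1+3\beta)^2$. Choose $q=\max(2,M'/\gamma)$.

Fix $t<1$ and let
$$\mathcal D=\exp\Big(-\frac1{\sqrt2}\int_0^t\langle b,dW\rangle-\frac14\int_0^t|b|^2\Big).$$
By Girsanov's theorem, under $\mathcal D\cdot\mathbb P$ the path of $Y$ on $[0,t]$ has the law of $X$. Put $\alpha=1/(q-1)\le1$. Factoring out an exponential martingale gives
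$$\mathbb E\mathcal D^{-\alpha}\le e^{(\alpha^2+\alpha)M'\Lambda(t)/4}\le e^{\alpha M'\Lambda(t)/2}.$$
For every nonnegative functional $\Phi$ of paths on $[0,t]$, Hölder's inequality now gives
$$\mathbb E\Phi(Y)\le\big(\mathbb E\,\mathcal D\,\Phi(Y)^q\big)^{1/q}\big(\mathbb E\mathcal D^{-\alpha}\big)^{1-1/q}\le\Big(\frac e{1-t}\Big)^{\gamma/2}\big(\mathbb E\Phi(X)^q\big)^{1/q}. \tag{11}$$

Let $t_j=1-\varepsilon^24^{-j}$ for $j\ge0$. The process $P_{1-t}\varphi(X_t)$ is a martingale ending at $\varphi(X_1)$. By Doob's inequality, its supremum has $L^q$ norm at most $2\|\varphi\|_q$. By BDG, Minkowski's inequality, (9) and stationarity, its oscillation on $[t_j,t_{j+1}]$ has $L^q$ norm at most $C\varepsilon2^{-j}\|\nabla\varphi\|_q$.

Apply (11) to the supremum on $[0,t_0]$ and to each of these oscillations. The sum of the resulting bounds is at most
$$C\varepsilon^{-\gamma}\|\varphi\|_q+C\sum_{j\ge0}(\varepsilon2^{-j})^{1-\gamma}\|\nabla\varphi\|_q .$$
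This controls the supremum over $t<1$. Continuity includes $t=1$. ∎

## B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Apply Lemma 1 to (2), with $Q=q$ and $Z=|\mathcal L(\ell\circ f)|$. The set $E$ is forward invariant, and on $E$,
$$Z=\big|\langle\nabla\ell,\mathcal Lf\rangle+\operatorname{tr}(\nabla^2\ell\,K)\big|\le\rho|\mathcal Lf|+\operatorname{tr}K .$$
For every $\psi\ge0$, Jensen's inequality and Lemma 1 give
$$\mathbb E\Big(\frac1T\int_0^\sigma\psi(\theta_t)\,dt\Big)^q\le e^q\|\psi\|_q^q .$$
Take $\psi=Z\mathbf 1_E$. If $\theta_0\in E$ and $\sigma<T$, then $\int_0^\sigma\psi(\theta_t)dt=q$. By Markov's inequality and (3), this event has probability at most $(eT\|\psi\|_q/q)^q\le e^{-q}$.

Now take $\psi=\varphi$. The probability that $T^{-1}\int_0^\sigma\varphi(\theta_t)dt$ exceeds $e^2\|\varphi\|_q$ is also at most $e^{-q}$. A union bound finishes the proof. ∎

**Proof of Theorem 2.** Apply Theorem 1 to $\varphi=\|K-\bar K\|$. Also, $\varphi(\theta_0)\le e\varepsilon$ except with probability $e^{-q}$. Thus, with the stated probability, $\theta_0\in E$ and
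$$\xi_t:=-\int_0^t\big(K(\theta_s)-K(\theta_0)\big)\nabla\ell(f(\theta_s))\,ds$$
satisfies $|\xi_t|\le(e^2+e)\rho T\varepsilon\le11\rho T\varepsilon$ for $t\le T$. Put
$$z_t=f(\theta_t)-\bar f(\bar\theta_t),\qquad d_t=\nabla\ell(f(\theta_t))-\nabla\ell(\bar f(\bar\theta_t)),\qquad v_t=-J(\theta_0)^\top\int_0^td_s\,ds.$$
Subtracting the equations for the two outputs gives $z=J(\theta_0)v+\xi$. Since $0\preceq\nabla^2\ell\preceq I$, we have $\langle z,d\rangle\ge|d|^2$. Therefore
$$\frac12\frac d{dt}|v|^2=-\langle z-\xi,d\rangle\le-|d|^2+|\xi||d|\le\frac{|\xi|^2}4 .$$
It follows that $|v_t|\le\sqrt T\sup_{s\le T}|\xi_s|$. Substitute this into the expression for $z$. ∎

## C Proof of Theorem 3

**Reduction.** Fix $k$. Choose a compactly supported smooth function $0\le\chi_m\le1$ that equals one on a deterministic ball containing $\theta_0,\dots,\theta_k$ with probability at least $1-1/m$. By dilating it, arrange that $|\nabla^j\chi_m|\le\varepsilon_m$ for $1\le j\le4$. Replacing $f$ by $\chi_mf$ preserves the hypotheses, and affects the conclusions only on an event of probability $1/m$. We may therefore assume that $f$ has compact support.

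**Every iterate is the endpoint of a shift.** We prove by induction that, for $j\le k$, there is a shift $w^j$ with
$$\theta_j=X_1+w^j_1,\qquad \|\dot w^j\|_*=O_P(1). \tag{12}$$
Take $w^0=0$. Suppose that (12) holds for all $i<j$. For such $i$, set
$$Y^i=X+w^i,\qquad A^i_t=P_{1-t}F(Y^i_t),\qquad G^i_t=\nabla P_{1-t}F(Y^i_t).$$
The process $A^i$ is adapted and continuous, and $A^i_1=F(\theta_i)$. Apply Lemma 4 with $\varepsilon=1$ and $\varphi=|F|+|\nabla F|$. The norms on its right side are bounded by Assumption 1. Together with (9), this gives
$$\sup_t\big(|A^i_t|+|G^i_t|\big)=O_P(1). \tag{13}$$

Since $(\partial_t+\mathcal L)P_{1-t}F=0$, Itô's formula and (10) give
$$dA^i_t=G^i_tb^i_t\,dt+\sqrt2\,G^i_t\,dW_t,\qquad \|b^i\|_*=O_P(1).$$
By Lemma 3(1) and (13), the drift contributes $O_P(1)$ to $\|DA^i\|_*$. For the stochastic integral, replace $G^i$ by $G^i\mathbf 1_{\{|G^i|\le B\}}$. By (13), this changes the integral with arbitrarily small probability when $B$ is large. Lemma 3(3) then shows that it also contributes $O_P(1)$. Thus $\|DA^i\|_*=O_P(1)$.

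Now define the adapted process
$$a_t=U_j(A^0_t,\dots,A^{j-1}_t).$$
By (4), $a_1=\theta_j-\theta_0$. The bound (13) and the local bounds on $U_j$ give $|a_1|+\|Da\|_*=O_P(1)$. Let $w^j$ solve (7). It is adapted, and Lemma 3(2) gives (12).

**Curvature along the chord.** For $s\in[0,1]$, the process $sw^k$ is a shift whose derivative has $*$-norm at most $\|\dot w^k\|_*$. Lemma 4, evaluated at $t=1$, gives
$$\mathbb E\Big[\big|\varphi\big(\theta_0+s(\theta_k-\theta_0)\big)\big|\ ;\ \|\dot w^k\|_*\le M\Big]\le C\varepsilon^{-\gamma}\big(\|\varphi\|_q+\varepsilon\|\nabla\varphi\|_q\big), \tag{14}$$
uniformly in $s$. The event has probability arbitrarily close to one when $M$ is large.

Take $\varphi=\Gamma$ and $\varepsilon=\varepsilon_m$. The function $\Gamma$ is Lipschitz, with $|\nabla\Gamma|\le\sum_i|\nabla^3f_i|$ almost everywhere. Integrating (14) over $s$ gives
$$\int_0^1\Gamma\big(\theta_0+s(\theta_k-\theta_0)\big)\,ds=O_P(\varepsilon_m^{1-\gamma}).$$
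Since $|\theta_k-\theta_0|=O_P(1)$, Taylor's formula proves (5).

**Comparison of the two runs.** Put $\bar F=(\bar f,J(\theta_0))$. By induction, $\bar F(\bar\theta_j)=O_P(1)$ for each $j$. By (5),
$$|F(\theta_j)-\bar F(\bar\theta_j)|\le O_P(\varepsilon_m^{1-\gamma})+\|J(\theta_0)\|\,|\theta_j-\bar\theta_j| .$$
The local Lipschitz bounds on the $U_j$ now give (6), by induction on $j$. ∎

## D Proof of Theorem 4

Write $g_i=\nabla f_i$ and $H_i=\nabla^2f_i$, and let $\partial_v$ denote differentiation along $v$. We repeatedly use that convergence to zero in probability, together with bounded moments of all orders, implies convergence in every $L^q$.

### D.1 Condition (a) is equivalent to $\|\nabla K\|_2\to0$

Let $\kappa$ be an entry of $K$, and let $\nu$ be its spectral measure for $-\mathcal L$. Then
$$\mathbb E\big(\kappa(X_1)-\kappa(X_0)\big)^2=2\int(1-e^{-x})\,d\nu,\qquad \|\nabla\kappa\|_2^2=\int x\,d\nu .$$
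Lemma 2 gives $\int x^2d\nu=\|\mathcal L\kappa\|_2^2\le C$. Since $x/(1+x)\le1-e^{-x}\le x$, for every $R>0$,
$$\int(1-e^{-x})\,d\nu\le\int x\,d\nu\le(1+R)\int(1-e^{-x})\,d\nu+\frac CR .$$
This proves the equivalence.

### D.2 (a) implies (b)

Fix one output, drop its index, and put $\kappa=|g|^2$. We know that $\nabla\kappa\to0$ in $L^2$. Lemma 2, applied to $\nabla\kappa$, gives $\nabla^2\kappa\to0$ and then $\mathcal L\kappa\to0$ in $L^2$. Direct differentiation gives
$$\partial_gg=\tfrac12\nabla\kappa,\qquad \partial_gH=\tfrac12\nabla^2\kappa-H^2,\qquad \partial_g\mathcal Lf=\tfrac12\mathcal L\kappa-|H|^2-\nabla^2V(g,g). \tag{15}$$

Suppose that $\|H\|$ does not tend to zero in probability. Pass to a subsequence, and replace $f$ by $-f$ if necessary. The quantities $g$, $H$ and $\mathcal Lf$ are bounded in $L^2$. Hence there are $c>0$ and $B\ge1$ such that the event
$$\mathcal A=\big\{|g|,|H|,|\mathcal Lf|\le B\ \text{ and }\ \lambda_{\min}(H)\le-1/B\ \text{ at }\theta_0\big\}$$
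has probability at least $c$. On $\mathcal A$, put $H_0=H(\theta_0)$ and $t_*=-1/\lambda_{\min}(H_0)\in[1/B,B]$. The solution of $\dot R=-R^2$ with $R_0=H_0$ is $R_t=H_0(I+tH_0)^{-1}$. For $t<t_*$,
$$\frac1{t_*-t}\le|R_t|\le\frac B{1-t/t_*}. \tag{16}$$

Fix $\delta\in(0,1/2)$ and let $t_\delta=(1-\delta)t_*$. Apply Lemma 1 to the flow $\dot\theta=g$, with $Z=|\mathcal Lf|$, $T=B$ and a constant $Q$ chosen below. It gives
$$\int_0^\sigma\big(|\nabla\kappa|+|\nabla^2\kappa|+|\mathcal L\kappa|\big)(\theta_t)\,dt=o_P(1).$$
We have $|H^2-R^2|\le(|H|+|R|)|H-R|$, and $1/B\le|R_t|\le B/\delta$ for $t\le t_\delta$. Thus (15) and Gronwall's inequality apply with constants independent of $m$. For large $m$, there is an event $\mathcal A'\subset\mathcal A$ of probability at least $c/2$ on which, for all $t<\sigma\wedge t_\delta$,
$$|g(\theta_t)|\le2B,\qquad |H(\theta_t)-R_t|\le\tfrac12|R_t|,$$
and
$$|\mathcal Lf(\theta_t)|\le B+1+\int_0^t\Big(\frac{4B^2}{(1-s/t_*)^2}+4\beta B^2\Big)ds\le\frac{C_0}{1-t/t_*}.$$
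Here $C_0$ depends only on $B$ and $\beta$. At these times, $I_t\le C_0B\log(1/\delta)$.

Choose $Q=1+C_0B\log(1/\delta)$. On $\mathcal A'$, the flow cannot reach $I_t=Q$ before $t_\delta$, and its bounded speed rules out explosion. Hence $\sigma\ge t_\delta$ on $\mathcal A'$.

Apply Lemma 1 again, with $\varphi=|H|^q$. Keep only $\mathcal A'$ and the times at which $\delta t_*\le t_*-t\le2\delta t_*$. By (16),
$$\frac c2\,4^{-q}(\delta B)^{1-q}\le eB\,\delta^{-C_0B}\sup_m\|H\|_q^q .$$
This holds for every fixed $\delta\in(0,1/2)$ and $q\ge1$. Taking $q>1+C_0B$ and letting $\delta\to0$ gives a contradiction.

### D.3 (b) implies (c) and (d)

Under (b), $\|\Gamma\|_q\to0$ for every $q$. Let $\varepsilon_m$ be the larger of $1/m$ and $\sum_{q\ge1}2^{-q}\min(1,\|\Gamma\|_q)$. Then $\varepsilon_m\to0$, and $\|\Gamma\|_q=O(\varepsilon_m)$ for every $q$. Theorem 3 gives (d), together with the constancy of $J$.

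For (c), put $v_{ij}=H_ig_j$. Both $v_{ij}$ and $H_iH_j$ tend to zero in $L^2$, the latter because $|H_iH_j|\le\|H_i\||H_j|$. By Lemma 2, so do $\nabla v_{ij}$ and $\operatorname{div}_\mu v_{ij}$. Let $\psi$ be the sum over $i,j$ of the norms of these four quantities, so that $\|\psi\|_1\to0$. We have
$$\partial_{g_j}g_i=v_{ij},\qquad \partial_{g_j}H_i=\nabla v_{ij}-H_iH_j,$$
$$\partial_{g_j}\mathcal Lf_i=\operatorname{div}_\mu v_{ij}-\langle H_i,H_j\rangle-\nabla^2V(g_i,g_j).$$

Restrict to the event that $\ell(f)$, $|J|$, $|\nabla^2f|$ and $|\mathcal Lf|$ are at most $B$ at $\theta_0$. Its probability is arbitrarily close to one for large $B$. The velocity in (2) is $-\sum_j(\partial_j\ell)g_j$, and $|\nabla\ell|\le\sqrt{2B}$ throughout.

As long as $t\le T$ and $\int_0^t\psi(\theta_s)ds\le1$, the first two identities bound $|J|$ and $|\nabla^2f|$. The third then bounds $|\mathcal Lf|$. At these times,
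$$Z:=|\mathcal L(\ell\circ f)|\le|\nabla\ell||\mathcal Lf|+\operatorname{tr}K\le C_1,$$
where $C_1$ depends only on $B,T,\beta,n$. Lemma 1 with $Q=C_1T+1$ gives $\int_0^\sigma\psi(\theta_t)dt=o_P(1)$. On our event, $\sigma=T$ whenever this integral is at most one. The first identity therefore gives
$$\sup_{t\le T}|J(\theta_t)-J(\theta_0)|=o_P(1).$$
The path has length $O_P(1)$, so also $\sup_{t\le T}|f(\theta_t)-\bar f(\theta_t)|=o_P(1)$. Thus $\theta_t$ solves the linearized equation up to a uniformly $o_P(1)$ forcing term. That equation has Lipschitz constant at most $\|K(\theta_0)\|=O_P(1)$. Gronwall's inequality proves (c).

### D.4 Each of (c) and (d) implies (a)

Fix a unit vector $c\in\mathbb R^n$, and let $g$ and $H$ be the gradient and Hessian of $f^c=\langle c,f\rangle$. A subscript $0$ denotes evaluation at $\theta_0$. Since $\nabla(c^\top Kc)=2Hg$, polarization and §D.1 reduce the claim to $H_0g_0=o_P(1)$.

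*Assume (d).* Take two gradient ascent steps on $f^c$, with step size $s\in(0,1]$. Then $\theta_2-\bar\theta_2=s\,(g(\theta_0+sg_0)-g_0)$. Taylor's formula gives
$$|H_0g_0|\le s^{-2}|\theta_2-\bar\theta_2|+|g_0|^2\int_0^s|\nabla^3f^c|(\theta_0+rg_0)\,dr .$$
The derivation of (14) uses only Assumption 1, since one may take $\varepsilon_m=1$ in the reduction. Apply it to the one-step optimizer with displacement $g_0$, with $\varphi=|\nabla^3f^c|$ and $\varepsilon=1$. It shows that the last integral is $O_P(s)$, uniformly in $s$. Let $m\to\infty$ and then $s\to0$.

*Assume (c).* Choose a smooth $\omega\ge0$ with $0\le\omega''\le1$ and $\omega'=1$ on $[1,\infty)$. For the loss $\ell(u)=\omega(y-\langle c,u\rangle)$, gradient flow is $\dot\theta=g$ as long as $f^c\le y-1$.

Apply Lemma 1 to $\dot\theta=g$, with $Z=|\mathcal Lf^c|+|g|^2$, $Q=1$ and $T=s$. Before $I_t$ reaches one, the flow cannot explode and $f^c$ increases by at most one. Taking $\varphi=Z$ gives $\mathbb P(\sigma<s)\le Cs$. On the event
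$$\{\sigma=s,\quad f^c(\theta_0)\le y-2,\quad s|g_0|^2\le1\},$$
both the true and the linearized flow stay where the loss is affine. There $\bar\theta_s=\theta_0+sg_0$ and $\ddot\theta=Hg$, so
$$|H_0g_0|\le2s^{-2}|\theta_s-\bar\theta_s|+\int_0^\sigma|\partial_g(Hg)|(\theta_t)\,dt .$$
The last integral has expectation at most $Cs$, by Lemma 1. Let $m\to\infty$, then $s\to0$, and then $y\to\infty$.

Finally, $X_0$ and $X_1$ both have law $\mu$, so concentration of $K$ implies (a). ∎

## E Proof of Corollary 1

Condition (e) implies (a). The converse follows from §D.1 and the Gaussian Poincaré inequality $\operatorname{Var}\varphi\le\tau^2\|\nabla\varphi\|_2^2$.

Assume (b). We use Chatterjee's second-order Poincaré inequality [19, Theorem 2.2]. If $\Psi$ is a $C^2$ function of a standard Gaussian vector, with finite fourth moment and variance $v>0$, its total variation distance to the normal law with the same mean and variance is at most
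$$\frac Cv\,(\mathbb E|\nabla\Psi|^4)^{1/4}\,(\mathbb E\|\nabla^2\Psi\|^4)^{1/4},$$
where $C$ is absolute. The pair $(X_0,X_s)$ is the image of a standard Gaussian vector under an affine map with bounded Lipschitz constant. Apply the inequality to any linear combination of the entries of $(f(X_0),f(X_s))$. If the variance tends to zero along a subsequence, the limit is a degenerate Gaussian. If it stays bounded below, the displayed bound tends to zero. This proves (f).

Assume (f). Fix $c$, and let $g=\nabla f^c$ and $\kappa=|g|^2$. We have $\mathbb E|g(X_r)-g(X_0)|^2\le2r\|\nabla g\|_2^2$, as in §D.1. By Itô's formula, the increment
$$\Delta_s=\frac{f^c(X_s)-f^c(X_0)}{\sqrt{2s}}$$
therefore differs from $\langle g(X_0),W_s\rangle/\sqrt s$ by $O(\sqrt s)$ in $L^2$, uniformly in $m$. Thus
$$\mathbb Ee^{iu\Delta_s}=\mathbb Ee^{-u^2\kappa/2}+O(|u|\sqrt s).$$
Every subsequential limit of $\Delta_s$ is Gaussian, and is centered by reversibility. Its characteristic function at $2$ is the square of its value at $\sqrt2$. Hence $\limsup_m\operatorname{Var}(e^{-\kappa})\le C\sqrt s$.

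Let $s\to0$. By tightness, two independent copies of $\kappa$ differ by $o_P(1)$. The moment bounds then give $\operatorname{Var}\kappa\to0$, and polarization gives (e). ∎

## F Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\lesssim$ hide a factor $CN(\theta)^C$. Regard $\nabla^kh$ as an $m\times p^k$ matrix. Call a feature vector $h$ *regular* if
$$|h|\lesssim\sqrt m,\qquad \|\nabla^kh\|\lesssim1\quad(1\le k\le4).$$
A regular vector satisfies $|\nabla^kh|\lesssim\sqrt m$ for $0\le k\le4$. For two regular vectors, Leibniz's rule and the inequality $|A^\top B|\le\|A\||B|$ give
$$|\nabla^k\langle h,h'\rangle|\lesssim\sqrt m\qquad(1\le k\le4). \tag{17}$$

Parameter vectors are regular, and operation 1 preserves regularity. The other operations clearly preserve $|h|\lesssim\sqrt m$. To bound their derivatives, pair the result with an arbitrary fixed unit vector $u$.

- For operation 2, the vector $\Theta^\top u$ is regular. Apply (17) to $\langle\Theta^\top u,h\rangle/\sqrt m$.
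- For operation 3, with activation $\phi$, the chain rule gives terms $\sum_ju_j\phi^{(r)}(h_j)\,\nabla^{k_1}h_j\otimes\dots\otimes\nabla^{k_r}h_j$, up to permutations of indices. The squared norm of such a term is a quadratic form in the bounded vector $(u_j\phi^{(r)}(h_j))_j$. Its matrix is the entrywise product of the Gram matrices $\nabla^{k_l}h(\nabla^{k_l}h)^\top$. This is a principal submatrix of their Kronecker product, so its spectral norm is $\lesssim1$.
- For operation 4, (17) shows that the derivatives of $\omega(s_1,\dots,s_r)$ of positive order are $\lesssim m^{-1/2}$. Leibniz's rule and $|\langle u,h\rangle|\lesssim\sqrt m$ give the required bound.

Thus all features are regular, and (17) bounds the derivatives of the outputs. Under the stated Gaussian law, $N$ has bounded moments by the standard bound on the norm of a Gaussian matrix. The Gaussian $L^q$ Poincaré inequality, $\|f-\mathbb Ef\|_q\le C_q\tau\|\nabla f\|_q$, gives the remaining bound. ∎

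**Proof of Proposition 2.** (1) Take $p=m$, and let $\mathcal C$ be a maximal $1$-separated subset of $\mathbb R^p$. Let $\chi$ be a smooth radial bump with a fixed profile, supported in the ball of radius $1/8$, with $\chi(0)=1$. Put
$$f(\theta)=\langle e_1,\theta\rangle+\sum_{c\in\mathcal C}\chi(\theta-c).$$
The Gaussian measure of the ball $B(c,r)$ is
$$e^{-V(c)}\int_{|h|\le r}\cosh\langle c,h\rangle\,e^{-|h|^2/2}\,dh .$$
Rescaling $h$ gives $\mu(B(c,1/8))\le2\cdot4^{-p}\mu(B(c,1/2))$. The open balls of radius $1/2$ are disjoint, so the bumps occupy measure at most $2\cdot4^{-p}$. Their first four derivatives are bounded by a polynomial in $p$. Assumption 1 and (a) follow.

By maximality of $\mathcal C$, every ball of radius $2$ contains an entire bump. A second difference along a diameter of that bump bounds the Lipschitz constant of $J$ from below.

(2) Fix $p>3q_0$ and take $f(\theta)=(|\theta|^2+m^{-2})^{1/2}$. Then $|\nabla^kf|\le C_p|\theta|^{1-k}$ for $1\le k\le4$, so the required norms are bounded for $q\le q_0$. We have $K\to1$ almost surely, so (a) holds. However, $\|\nabla^2f\|\to1/|\theta|$, so (b) fails.

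For the loss $\ell(u)=(u+1)^2/2$, the true output remains positive. The linearized output at time $t$ tends to $-1+e^{-t}(1+|\theta_0|)$ as $m\to\infty$. For large $t$ this is below $-1/2$ with probability close to one, so (c) fails. ∎
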